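\documentclass[leqno,12pt]{article}

\usepackage{amsmath,amssymb}
\usepackage{algorithmic}
\usepackage[margin=1.2in]{geometry}

\numberwithin{equation}{section}
\newtheorem{thm}[equation]{Theorem}
\newtheorem{cor}[equation]{Corollary}
\newtheorem{prop}[equation]{Proposition}
\newtheorem{lem}[equation]{Lemma}
\newtheorem{alg}[equation]{Algorithm}
\newcommand{\pf}{\noindent{\bf Proof\ \ }}
\newcommand{\finpf}{\hfill{$\Box$}\par\bigskip}
\newcommand{\R}{{\bf R}}
\newcommand{\Rn}{{\bf R}^n}
\newcommand{\B}{{\bf B}}
\newcommand{\E}{{\mathbb E}}
\newcommand{\Prob}{{\mathbb P}}
\newcommand{\Q}{{\mathbb Q}}
\newcommand{\e}{\epsilon}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\conv}{conv}

\begin{document}
\title{Randomized rescaling with one matrix\\ and subquadratically many oracle calls}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The ellipsoid, BFGS and Shor methods compress past subgradients into a single matrix. For such methods, the best known guarantee of linear convergence on general nonsmooth convex problems in $\Rn$ needs order $n^2$ oracle calls per digit. We lower this exponent. Given a linear optimization oracle for a compact convex subset of the unit ball at distance at least $\rho$ from zero, our randomized method separates the set from zero, with probability at least $3/4$, in $n^{23/12}\log(3n/\rho)$ calls, up to a factor polynomial in $\log n$ and $\log\log(3/\rho)$. It works in exact arithmetic and stores a fixed number of vectors and one matrix, which it changes only by scalar factors and by damped rank-one updates of BFGS and Shor type. A bound for Lipschitz convex minimization over a ball follows, with one more logarithm of the accuracy.
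\end{abstract}

\section{Introduction}
We seek a descent direction for a sublinear function
\[
f(s) = \max_{g \in C} g^T s \qquad (s \in \Rn),
\]
or in other words a hyperplane separating zero from the nonempty compact convex set $C$. Our only access to $C$ is an oracle that, given $s$, returns a maximizer $g(s)$: a subgradient of $f$ at $s$. Throughout, $C$ lies in the unit ball $\B$, at distance at least a known number $\rho \in (0,1]$ from zero. Lipschitz convex minimization reduces to this problem, as we see in Section~\ref{complexity}.

Guo and Lewis \cite{guo-lewis} used the problem to ask why variable metric updates help so much in nonsmooth optimization. (See \cite{lewis-overton} for the phenomenon, and \cite{xie} for recent convergence results and counterexamples.) Their BFGS and Shor procedures multiply a matrix by a rank-one perturbation of the identity, built from the latest subgradients, and forget the earlier ones. They observed that the Shor procedure is usually fast but can cycle, suggested that it may improve the geometry on average, and experimented with a randomized version. Their complexity bound covers BFGS updating for a line segment.

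How efficient can a method of this forgetful kind be? The benchmark is the ellipsoid method, itself an instance of Shor's space dilation, which needs $O(n^2\log(1/\rho))$ calls for small $\rho$ \cite{shor,bland-goldfarb-todd}. The refinement in \cite{rodomanov-nesterov} keeps the factor $n^2$. Rescaled perceptron methods \cite{dunagan-vempala,hoberg-rothvoss,dadush-vegh-zambelli} have not improved on it either: the oracle bound in \cite{dadush-vegh-zambelli}, for example, is cubic in $n$. The known methods with the optimal, nearly linear, dependence on $n$ all retain and reweight a {\em bundle} of order $n$ individual cuts \cite{vaidya,lee-sidford-wong,jiang-lee-song-wong,obozov-gasnikov}, and the gap is commonly attributed to the information lost by keeping only an ellipsoid \cite[Section~1.2]{jiang-lee-song-wong}. We therefore ask:
\begin{itemize}
\item
Can rank-one rescaling, {\em with no bundle}, beat the factor $n^2$ on every convex set?
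\end{itemize}

We show that it can. With probability at least $3/4$, Algorithm~\ref{main} finds a descent direction within
\[
O\big(n^{23/12} L^{17} \log(3n/\rho)\big)
\]
oracle calls, where $L$ has order $1+\log n + \log\log(3/\rho)$ (Theorem~\ref{main-theorem}). We assume no symmetry, smoothness or polyhedral structure. For any fixed $c$, in the range $\exp(-n^c) \le \rho \le 1/n$, this bound is asymptotically smaller than both the ellipsoid bound and the perceptron bound $\rho^{-2}$. We know of no earlier bundle-free method with this property.

The result has clear limits. It concerns what rescaling can achieve, and does not improve on bundle-based methods, whose storage is also quadratic. The algorithm borrows from the BFGS and Shor updates, but it is neither BFGS nor the r-algorithm. We work in exact arithmetic, and the logarithmic factors are far too large for practical use.

An informal calculation explains both the exponent $2$ and our way around it. Fix a unit descent direction $d$. All subgradients $a$ have $a^Td \le 0$, so if a vector $v$ accumulates their negatives, then $\sum |a^Td| \le \|v\|$. Dilating along each subgradient with weight $\alpha$ therefore leaves $d$ nearly unharmed, provided that $\alpha\|v\|$ is small. A determinant argument then bounds $\sum\|a\|^2$ by about $n/\alpha$. The usual estimate $\|v\|^2 \lesssim \sum\|a\|^2$ forces $\alpha \approx 1/n$, and so allows $n^2$ steps. We keep $\|v\|^2$ well below $\sum\|a\|^2$. We treat $v$ as the velocity of a particle moving on a smoothed version of $f$, and weight each sampled subgradient so that friction cancels the sampling noise. The cancellation could fail if the subgradients reacted to that noise, but a small random displacement of the particle hides the noise from them.

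Several ingredients have precedents. Gaussian smoothing is standard \cite{duchi-bartlett-wainwright}, as are quasi-Newton updates along random directions \cite{lin-ye-zhang}. Rescaling to reduce a Gaussian width recalls the $\ell$-position of a convex body \cite{figiel-tomczak}, and our recentering step is a projective transformation like those of \cite{belloni-freund,renegar}. Cancelling sampling noise by velocity-dependent updates is an idea from Monte Carlo methods \cite{chen-fox-guestrin,bierkens-fearnhead-roberts}, and is related to online vector balancing \cite{alweiss-liu-sawhney}. The argument of Section~\ref{heat} is modeled on the second law of thermodynamics under feedback \cite{sagawa-ueda}.

\section{Smoothing and recentering}
We first fix some conventions. The oracle $g(\cdot)$ is a Borel function. We fix a unit vector $d$ with $f(d) \le -\rho$, which the algorithm does not know. The letters $\xi$, $\xi'$, $\zeta$ and $z$ denote independent standard Gaussian vectors. We set
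\[
L = \lceil L_0 + \log n + \log\log(3/\rho) \rceil
\]
for a sufficiently large absolute constant $L_0$. The letter $K$ denotes absolute constants, independent of $L_0$, and $\nu$ denotes quantities of norm at most $K\exp(-L^2/K)$. Both may change from line to line. Since $n \le e^L$, the symbol $\nu$ absorbs fixed powers of $n$ and $L$.

If a positive semidefinite matrix $B$ has trace at most one, Jensen's inequality gives $\E\exp(\xi^TB\xi/4) \le \sqrt 2$, and hence
\begin{equation} \label{tail}
\Prob(\xi^TB\xi > L^2) \le \nu \quad\mbox{and}\quad \E(\xi^TB\xi - L^2)_+ \le \nu .
\end{equation}

Our method maintains an invertible matrix $V$ and a {\em center} $m \in \Rn$ with $f(m)<1$. Together they transform $C$ into the compact convex set
\[
D = D(m,V) = \conv\Big( \{0\} \cup \Big\{ \frac{Vg}{1-g^Tm} : g \in C \Big\} \Big).
\]
Every point $a \in D$ satisfies $a^TV^{-T}d \le 0$. The support function $\gamma$ of $D$ is nonnegative, and one oracle call compares it with any number $t \ge 0$, because
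\begin{equation} \label{compare}
\gamma(y) \le t \quad\Leftrightarrow\quad f(V^Ty + tm) \le t.
\end{equation}
We define the smoothed function $F_D(x) = \E\gamma(x+\xi)$ and the {\em width} $\omega(D) = F_D(0)$.

\begin{lem} \label{basic}
The following properties hold.
\begin{enumerate}
\item[\rm (a)]
Every point $a \in D$ satisfies $\|a\| \le \sqrt{2\pi}\,\omega(D)$.
\item[\rm (b)]
At any point $x$, the smooth convex function $F_D$ has gradient $w = \E\nabla\gamma(x+\xi)$ and Hessian $A = \E[\nabla\gamma(x+\xi)\xi^T]$, and
\[
\tr A \le \omega(D), \qquad w^Tx = F_D(x) - \tr A .
\]
\item[\rm (c)]
If $\Prob(\gamma(\xi) \le t) \ge 0.9$, then $\omega(D) \le 2t$.
\end{enumerate}
\end{lem}

\pf
Part (a) follows from $\gamma(\xi) \ge (a^T\xi)_+$. The formula for $A$ is Gaussian integration by parts. The vector $a = \nabla\gamma(x+\xi)$ exists almost surely, and satisfies $a^T\xi \le \gamma(\xi)$ and $a^T(x+\xi) = \gamma(x+\xi)$. Taking expectations proves (b). In part (c), each $a \in D$ has $\Prob(a^T\xi > t) \le 0.1$, so $\|a\| \le t$. By the Gaussian Poincar\'e inequality, $\gamma(\xi)$ then has standard deviation at most $t$. Its median is at most $t$, and a mean exceeds a median by at most one standard deviation.
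\finpf

We approximate the gradient $\nabla\gamma(x+\xi)$ by bisection.

\begin{alg}[The vector $\mbox{cut}(x,\xi)$] \label{cut}
{\rm
\begin{algorithmic}
\STATE
\STATE $a = 0$; $t_- = 0$; $t_+ = 1$;
\FOR{$i = 1,\dotsc,L^2$}
\STATE $t = (t_- + t_+)/2$; $s = V^T(x+\xi) + tm$; $g = g(s)$;
\STATE {\bf if} $g^Ts > t$ {\bf then} $t_- = t$ and $a = Vg/(1-g^Tm)$ {\bf else} $t_+ = t$;
\ENDFOR
\STATE {\bf if} $\|a\| > 1$ or $\|\xi\| > L\sqrt n$ {\bf then} return $0$ {\bf else} return $a$;
\end{algorithmic}
}
\end{alg}

\noindent
The output always lies in $D \cap \B$. We call the pair $(D,x)$ {\em regular} if $\omega(D) \le L^{-2}$ and $F_D(x) \le 1/2$. In that case $D \subset L^{-1}\B$.

\begin{lem} \label{unbiased}
For a regular pair, the vector $a = \mbox{\rm cut}(x,\xi)$ satisfies $\E a = w + \nu$ and $\E[a\xi^T] = A + \nu$.
\end{lem}

\pf
Write $y = x+\xi$ and $\delta = 2^{-L^2}$. By Gaussian concentration and (\ref{tail}), outside an event of probability $\nu$ we have $\gamma(y) \le 1$ and $\|\xi\| \le L\sqrt n$. The bisection then maintains $t_- \le a^Ty \le \gamma(y) \le t_+$, so finally $a^Ty \ge \gamma(y)-\delta$. Consequently, for any $t>0$, the $i$th components of $a$ and $\nabla\gamma(y)$ both lie between
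\[
\frac{\gamma(y)-\delta-\gamma(y-te_i)}{t} \quad\mbox{and}\quad \frac{\gamma(y+te_i)-\gamma(y)+\delta}{t}.
\]
Since $\nabla^2F_D \preceq I$ everywhere, this interval has expected length at most $t + 2\delta/t$. Choosing $t = \sqrt\delta$ gives $\E\|a-\nabla\gamma(y)\| \le \nu$. Both vectors lie in $\B$, so also $\E\|a-\nabla\gamma(y)\|^2 \le \nu$, and the Cauchy--Schwarz inequality completes the proof.
\finpf

A point where the smoothed function is small lets us reduce the width without changing the matrix.

\begin{lem}[Recentering] \label{recenter}
Suppose $\Prob(\gamma(x+\xi) \le \theta) \ge 0.9$ for some $\theta>0$. Then the point $m_+ = m + V^Tx/(2\theta)$ satisfies $f(m_+) < 1$ and $\omega(D(m_+,V)) \le 4\theta$.
\end{lem}

\pf
By symmetry, some vector $y$ satisfies both $\gamma(x \pm y) \le \theta$, so $\gamma(x) \le \theta$. For $g \in C$ and $a = Vg/(1-g^Tm)$, we deduce
\[
1 - g^Tm_+ = (1-g^Tm)\Big(1 - \frac{a^Tx}{2\theta}\Big) > 0.
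\]
Whenever $\gamma(x+\xi) \le \theta$, we have $a^T\xi \le \theta - a^Tx$, and hence
\[
\frac{(Vg)^T\xi}{1-g^Tm_+} = 2\theta\,\frac{a^T\xi}{2\theta - a^Tx} \le 2\theta
\]
for all $g \in C$. Now apply Lemma~\ref{basic}(c).
\finpf

\section{A randomized BFGS--Shor update}
The remaining parameters of the method are
\[
\begin{array}{lll}
\e = n^{-11/12}L^{-8}, \quad & \alpha = n^{-5/6}L^{-6}, \quad & T = \lceil n^{23/12}L^{15} \rceil, \\[1mm]
h = n^{-5/3}L^{-12}, & \mu = L^2/T, & \sigma = 1/(L\sqrt T).
\end{array}
\]
Given the vector $a = \mbox{cut}(x,\xi)$, we replace $V$ by $WV$, and thereby $D$ by $WD$, where
\begin{equation} \label{update}
W = I - \e\, a\xi^T - \alpha\, aa^T .
\end{equation}
The last term is a Shor dilation along a subgradient. To interpret the middle term, recall from \cite[Section~8]{guo-lewis} that the factored BFGS update for a step $s$ and gradient difference $y$ is
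\[
I - \frac{ys^T}{s^Ty} + \frac{ss^T}{\|s\|\sqrt{s^Ty}} .
\]
We use a damped form of its nonsymmetric part, with the random step $\xi$ and the subgradient $a$ in place of $s$ and $y$. The Shor term makes progress when the sampled subgradients are long, and the BFGS term continues to do so when they are short.

We write $W = I - ap^T$, where $p = \e\xi + \alpha a$. If $a \ne 0$, then the last line of Algorithm~\ref{cut} ensures
\begin{equation} \label{small-p}
\|p\| \le 2L^{-6} \quad\mbox{and}\quad \|p\|^2 \le \alpha .
\end{equation}
In every case, therefore, $\det W = 1 - a^Tp > 0$, and both $W$ and
\[
W^{-T} = I + \frac{pa^T}{1-a^Tp}
\]
have norm at most two. We begin with two bounds that always hold.

\begin{lem} \label{crude}
Each update satisfies $\omega(WD) \le 2\omega(D)$. If we start from a set $D_0 \subset \B$ and apply successive updates $W_0,\dotsc,W_{k-1}$, then the matrix $J_k = (W_{k-1}\cdots W_0)^{-T}$ has norm at most $1+k$.
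\end{lem}

\pf
The support function of $WD$ at $z$ is $\gamma(z - (a^Tz)p)$, which is at most $\gamma(z) + \sqrt{2\pi}\,\omega(D)\|p\|\,|a^Tz|$. The first claim follows. If $W_k$ uses the vector $a \in W_{k-1}\cdots W_0D_0$, then $J_k^Ta \in D_0$, so the difference $J_{k+1} - J_k = p(J_k^Ta)^T/(1-a^Tp)$ has norm at most one.
\finpf

On average, the update behaves much better. In the next two results the pair $(D,x)$ is regular, $w$ and $A$ are the gradient and Hessian of $F_D$ at $x$, and $q = \E\|a\|^2$.

\begin{lem} \label{average}
The update (\ref{update}) has the following properties.
\begin{enumerate}
\item[\rm (a)]
$\E[-\log\det W] \ge \e\tr A + \alpha q - \nu$.
\item[\rm (b)]
$\E\|Wu\|^2 \le (1 + 2L^2\e^2q + \nu)\|u\|^2$ for every $u \in \Rn$.
\item[\rm (c)]
If $\|u\| \le 2$ and $\gamma(u) = 0$, then $\E\big|\,\|W^{-T}u\|^2 - \|u\|^2\big| \le K\alpha|w^Tu| + \nu$.
\end{enumerate}
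\end{lem}

\pf
Part (a) follows from the inequality $-\log\det W \ge a^Tp$ and Lemma~\ref{unbiased}. For part (b), expanding gives
\[
\|Wu\|^2 \le \|u\|^2 - 2\e(u^Ta)(\xi^Tu) - 2(\alpha-\alpha^2)(a^Tu)^2 + 2\e^2\|a\|^2(\xi^Tu)^2 .
\]
We take expectations, using $A \succeq 0$ and (\ref{tail}). For part (c), outside an event of probability $\nu$ we have $|p^Tu| \le 2\e L + 2\alpha \le 4\alpha$. The formula for $W^{-T}$ and (\ref{small-p}) then bound the change in the squared norm by $K\alpha|a^Tu|$. Since $a^Tu \le 0$ always, $\E|a^Tu| = |w^Tu| + \nu$.
\finpf

The update also nearly decreases every value of the smoothed function, and it can be combined with a short subgradient step.

\begin{lem} \label{values}
We have
\begin{eqnarray*}
\E\,\omega(WD) & \le & \omega(D) + 4L^4\e^2q + \nu, \\
\E\,F_{WD}\big(W^{-T}(x-\e a)\big) & \le & F_D(x) - \e\|w\|^2 + 4L^4\e^2q + \nu .
\end{eqnarray*}
\end{lem}

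\pf
Let $(y,\eta)$ denote $(0,0)$ for the first inequality and $(x,\e)$ for the second, and set $B = \nabla^2F_D(y)$. We claim that, for each fixed $\xi$,
\begin{equation} \label{taylor}
\begin{array}{rcl}
F_{WD}\big(W^{-T}(y-\eta a)\big) & \le & F_D(y) - \eta\nabla F_D(y)^Ta - p^TBa \\[1mm]
& & \mbox{} + 2L^2\|a\|^2p^TBp + 2\e^2a^TBa + \nu .
\end{array}
\end{equation}
We can suppose $a \ne 0$. The left-hand side is $\varphi(1)$, where
\[
\varphi(t) = \E_z\,\gamma\big(y+z+tu(z)\big), \qquad u(z) = -(a^Tz)p - \eta a .
\]
Our proof of the claim uses only that $\gamma$ is convex and $1$-Lipschitz. By mollifying and passing to the limit, we can thus assume that $\gamma$ is smooth, with a bounded Hessian $H(\cdot)$. Integration by parts gives $\varphi'(0) = -p^TBa - \eta\nabla F_D(y)^Ta$. For $t \in [0,1]$, writing $z' = z + tu(z)$, we have $\varphi''(t) = \E_z[u^TH(y+z')u]$.

Let $r(z)$ be the squared norm of the projection of $z$ onto the span of $a$ and $p$. On the set where $r(z) \le L^2$, both $|z^Tu|$ and $\|u\|$ are at most $3L^{-4}$, by (\ref{small-p}). The affine map $z \mapsto z'$ has determinant $1 - ta^Tp$, so on the image of this set the density of $z'$ is at most twice the standard Gaussian density. There we also have
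\[
u^THu \le 2L^2\|a\|^2p^THp + 2\e^2a^THa .
\]
This set therefore contributes at most $4L^2\|a\|^2p^TBp + 4\e^2a^TBa$ to $\varphi''(t)$.

On the complementary set, $\|u\|^2 \le 1 + r(z) \le 8e^{-L^2/8}e^{r(z)/4}$, so the contribution is at most
\[
8e^{-L^2/8}\,\E_z\big[e^{r(z)/4}\tr H(y+z')\big].
\]
The function $k(z) = (2\pi)^{-n/2}\exp(r(z)/4 - \|z\|^2/2)$ satisfies $\int\|\nabla k\| \le K\sqrt n$, and the inverse of the map $z \mapsto z'$ is $2$-Lipschitz. One integration by parts, using $\|\nabla\gamma\| \le 1$, thus bounds the expectation by $K\sqrt n$. Taylor's theorem now proves (\ref{taylor}).

In (\ref{taylor}) we substitute $p^TBa = \e\xi^TBa + \alpha a^TBa$ and $p^TBp \le 2\e^2\xi^TB\xi + 2\alpha^2a^TBa$. The coefficient of $a^TBa$ is then at most $-\alpha + 4L^2\alpha^2 + 2\e^2 \le 0$. Since $A$ and $B$ are positive semidefinite, $\E[\xi^TBa] = \tr(BA) + \nu \ge -|\nu|$. Finally, $\E[\|a\|^2\xi^TB\xi] \le L^2q + \nu$, by (\ref{tail}). Both inequalities follow.
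\finpf

\section{Accumulating subgradients}
We next describe how a sampled subgradient $b$ changes the velocity. Define a convex function $\ell \colon \R \to \R$ by
\[
\ell(s) = -\log(1-s) \qquad (|s| \le 1/4),
\]
extended continuously with slope $1/4$ to the left of this interval and slope $3$ to the right. Let $\phi$ be the standard Gaussian density on $\R$. For $c>0$, let $\Psi_c$ be the increasing map carrying $\phi$ to the probability density $Z_c^{-1}\phi(t)e^{-\ell(ct)}$, where $Z_c$ is a normalizing constant. Evaluating $\Psi_c$ means solving one scalar equation, independent of $C$, which we count as a single operation.

The {\em push} $P_b \colon \Rn \to \Rn$ applies $\Psi_{\|b\|}$ to the coordinate along $b/\|b\|$ and leaves the orthogonal component unchanged. The push $P_0$ is the identity.

\begin{lem} \label{push}
The map $P_b$ is nonexpansive, and for every $v$ we have $P_b(v) = v - \lambda b$ for some $\lambda \in [1/4,3]$.
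\end{lem}

\pf
Caffarelli's contraction theorem \cite{caffarelli} states, in one dimension, that the increasing map from $\phi$ to any probability density of the form $\phi e^{-U}$, with $U$ convex, is $1$-Lipschitz. This proves the first claim. The ratio of our target density to $\phi(t+c/4)$ is nonincreasing, and its ratio to $\phi(t+3c)$ is nondecreasing. Its quantiles therefore lie between those of these two densities: $t - 3c \le \Psi_c(t) \le t - c/4$.
\finpf

The point of this weighting is that the push multiplies the Gaussian density by a factor that is {\em affine} in $b$, as long as $|b^Tv| \le 1/4$. Averaging over $b$ then leaves no trace of its variance. To be precise, let $\psi$ be the projection of $\R$ onto $[-1/2,1/2]$, and suppose $b$ has distribution $\pi$. Writing $v' = P_b(v)$ and $\bar\psi(v') = \int\psi(\tilde b^Tv')\,\pi(d\tilde b)$, we define the {\em heat}
\[
\Theta(\pi,b,v) = \tfrac12\|v'\|^2 - \tfrac12\|v\|^2 + \ell(b^Tv') + \log\big(1-\psi(b^Tv')\big) + \bar\psi(v').
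\]

\begin{lem} \label{heat-lemma}
Suppose that $\pi$ is supported in $L^{-1}\B$ and has mean $\bar b$.
\begin{enumerate}
\item[\rm (a)]
For every nonnegative Borel function $\varphi$,
\[
\int \E\big[e^{\Theta(\pi,b,v)}\varphi(P_b(v))\big]\,dv \le (1+\nu)\int\varphi(v)\,dv .
\]
\item[\rm (b)]
For every $v \in \Rn$,
\[
\tfrac12\E\|P_b(v)\|^2 - \tfrac12\|v\|^2 + \bar b^Tv \le \E\,\Theta(\pi,b,v) + 3\|\bar b\|\,\E\|b\| .
\]
\end{enumerate}
\end{lem}

\pf
For fixed $b$ with norm $c$, the push carries the measure $e^{-\|v\|^2/2}dv$ to the measure $Z_c^{-1}e^{-\|v'\|^2/2-\ell(b^Tv')}dv'$, where $Z_0=1$. Hence
\[
\int e^{\Theta}\varphi(P_b(v))\,dv = Z_c^{-1}\int\big(1-\psi(b^Tv')\big)e^{\bar\psi(v')}\varphi(v')\,dv' .
\]
We have $Z_c \ge \int_{|t| \le L/4}(1-ct)\phi(t)\,dt \ge 1-\nu$. Averaging over $b$ and using $(1-\bar\psi)e^{\bar\psi} \le 1$ proves part (a).

For part (b), define $\kappa(s) = \ell(s) + \log(1-\psi(s))$ and the nondecreasing function $\chi(s) = s - \psi(s)$. We check the inequality
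\[
\kappa(s) \ge \chi(s+1/4) \qquad (s \in \R).
\]
Both sides vanish on $[-1/4,1/4]$, and to the right of this interval $\kappa' \ge 1$. On $[-1/2,-1/4]$ we have $\kappa' \le -5/12$, and further left $\kappa' = 1/4$. Thus $\kappa \ge 0$ on $[-3/4,-1/4]$, where the right-hand side vanishes. Below $-3/4$ the right-hand side has slope one, so the inequality persists.

Now let $\tilde b$ be an independent copy of $b$. By Lemma~\ref{push}, both $|b^T(v'-v)|$ and $|\tilde b^T(v'-v)|$ are at most $3L^{-2} \le 1/8$. We deduce
\[
\E\,\kappa(b^Tv') \ge \E\,\chi(b^Tv + 1/8) = \E\,\chi(\tilde b^Tv + 1/8) \ge \E\,\chi(\tilde b^Tv').
\]
Adding $\E\psi(\tilde b^Tv')$ to each side shows
\[
\E\big[\kappa(b^Tv') + \bar\psi(v')\big] \ge \bar b^T\E v' \ge \bar b^Tv - 3\|\bar b\|\,\E\|b\|,
\]
as required.
\finpf

\section{The algorithm}
The procedure $\mbox{test}(x,t)$ draws $L^2$ fresh Gaussian vectors $\xi$, and passes if at least 95 percent of them satisfy $\gamma(x+\xi) \le t$. By (\ref{compare}), it needs $L^2$ oracle calls. We set $\theta = L^{-4}/16$. Each pass through the outer loop below is a {\em phase}.

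\begin{alg}[Randomized rescaling to separate $0$ from $C$] \label{main}
{\rm
\begin{algorithmic}
\STATE
\STATE $m = 0$; $V = L^{-4}n^{-1/2}I$;
\WHILE{$f(m) \ge 0$}
\STATE $y = 0$; $u = 0$;
\FOR{$k = 0,1,\dotsc,T-1$}
\STATE draw $r$ uniformly from $T^{-1}\B$, and then draw $\zeta$;
\STATE $v = u + r$; $x = (y + \sigma\zeta + hv)/(1+\mu)$;
\IF{$\mbox{test}(x,\theta)$ passes}
\STATE $m = m + V^Tx/(2\theta)$; $V = 4V$; end the phase;
\ENDIF
\STATE {\bf if} $\mbox{test}(0,1/4)$ fails {\bf then} leave the inner loop;
\STATE draw $\xi$ and $\xi'$; $a = \mbox{cut}(x,\xi)$; $b = \mbox{cut}(x,\xi')$;
\STATE $W = I - a(\e\xi + \alpha a)^T$;
\STATE $V = WV$; $y = W^{-T}(x-\e a)$; $u = WP_b(v)$;
\ENDFOR
\STATE $V = L^{-4}V$;
\ENDWHILE
\STATE return the descent direction $m$;
\end{algorithmic}
}
\end{alg}

\noindent
A phase that recenters skips the scaling $V = L^{-4}V$. Each subgradient is discarded in the iteration that generates it.

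We first analyze a single phase that starts with $f(m)<1$ and $\omega(D_0) \le L^{-4}$. The tests use independent randomness and only decide when to stop, so for now we omit them and let the inner iteration run on. A subscript $k$ denotes the value of a variable in iteration $k$, before the line that updates $V$, $y$ and $u$. We write $F_k$ for the smoothed support function of $D_k$, with gradient $w_k$ and Hessian $A_k$ at $x_k$. We follow the descent direction through the vectors
\[
d_k = V_k^{-T}d \,/\, \|V_0^{-T}d\| .
\]
The symbol $\E_k$ denotes expectation given everything drawn before $\xi_k$ and $\xi_k'$. Under this conditioning, $a_k$ and $b_k$ are independent, with a common distribution $\pi_k$ that depends only on $V_k$ and $x_k$. We set $q_k = \E_k\|a_k\|^2$ and $\Theta_k = \Theta(\pi_k,b_k,v_k)$.

Our target for the squared velocity is $\beta = n^{5/3}L^8$, so that $h\beta = L^{-4}$. Set $R = L\sqrt\beta$, and let $\tau$ be the first index $k<T$ at which one of the conditions
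\begin{equation} \label{good}
\omega(D_k) \le L^{-2}, \qquad F_k(x_k) \le \tfrac12, \qquad \|v_k\| \le R, \qquad \|d_k\| \le 2
\end{equation}
fails, with $\tau = T$ if there is none. Lemma~\ref{crude} gives
\begin{equation} \label{determinant}
-\sum_{k<\tau}\log\det W_k = \log\det J_\tau \le n\log(1+T) \le KnL .
\end{equation}
Combining this bound with Lemma~\ref{average}(a), we obtain
\begin{equation} \label{budgets}
\E\sum_{k<\tau}\tr A_k \le Kn^{23/12}L^9 \qquad\mbox{and}\qquad \E\sum_{k<\tau}q_k \le Kn^{11/6}L^7 .
\end{equation}

\section{Bounding the heat} \label{heat}
Our key estimate shows that the total heat has order $n^{5/3}$, up to logarithms, although the total variance of the pushes may have order $n^{11/6}$. If the distributions $\pi_k$ and matrices $W_k$ were fixed in advance, Lemma~\ref{heat-lemma}(a) would suffice. In fact they depend on earlier pushes, but only through the points $x_k$, where the noise $\sigma\zeta_k$ masks that dependence.

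\begin{prop} \label{heat-bound}
The total heat satisfies $\E\sum_{k<\tau}\Theta_k \le K\beta$.
\end{prop}

\pf
We divide the indices $0,\dotsc,T-1$ into at most $Kn^{2/3}L^7$ consecutive blocks, each of length at most $\Delta = \lceil n^{5/4}L^8 \rceil$. Fix a block $\mathcal I$, with first index $j$.

We first compare the velocity with an averaged version. Let $\Pi$ denote projection onto $R\B$, let $\bar P_k(v) = \int P_b(v)\,\pi_k(db)$, and define
\[
\bar v_j = \Pi u_j, \qquad \bar v_{k+1} = \Pi\big(W_k\bar P_k(\bar v_k)\big).
\]
The event $G_k = \{\tau \ge k,\ \|v_k\| \le R\}$ is decided before $\zeta_k$ is drawn, and $G_{k+1} \subset \{\tau>k\} \subset G_k$. Define
\[
s_k = \E\big[1_{G_k}\|v_k-\bar v_k\|^2\big],
\]
so $s_j \le T^{-2}$. On the event $\{\tau>k\}$, the vector $e = P_{b_k}(v_k) - \bar P_k(\bar v_k)$ has norm at most $4R$. Separating its mean from its fluctuation, and using both parts of Lemma~\ref{push}, gives
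\[
\E_k\|e\|^2 \le \|v_k-\bar v_k\|^2 + 9q_k .
\]
On $G_{k+1}$ we have $\|v_{k+1}-\bar v_{k+1}\| \le \|W_ke + r_{k+1}\|$. Since $e$ and $W_k$ are conditionally independent and $L^2\e^2R^2 \le 1$, Lemma~\ref{average}(b) implies
\[
s_{k+1} \le s_k + K\,\E[1_{\tau>k}\,q_k] + 2T^{-2}.
\]
Summing, we obtain
\begin{equation} \label{tracking}
\sum_{k \in \mathcal I}s_k \le K\Delta\sum_{k \in \mathcal I}\big(\E[1_{\tau>k}\,q_k] + T^{-2}\big).
\end{equation}

We next change the probability measure. For $k \in \mathcal I$, set
\[
\delta_k = \frac{h}{\sigma}1_{G_k}(v_k-\bar v_k), \qquad \tilde\zeta_k = \zeta_k + \delta_k,
\]
and define $\Q$ by
\[
\frac{d\Q}{d\Prob} = \exp\Big(-\sum_{k \in \mathcal I}\big(\delta_k^T\zeta_k + \tfrac12\|\delta_k\|^2\big)\Big).
\]
Each $\delta_k$ is bounded and is known before $\zeta_k$ is drawn. Hence $\Q$ is a probability measure, under which the vectors $r_k$, $\tilde\zeta_k$, $\xi_k$, $\xi'_k$ (for $k \in \mathcal I$) are independent of each other and of earlier blocks, with $r_k$ uniform and the others standard Gaussian. On $G_k$ we have
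\begin{equation} \label{masked}
x_k = (y_k + \sigma\tilde\zeta_k + h\bar v_k)/(1+\mu).
\end{equation}

Consider the modified run of the block that uses formula (\ref{masked}) at every iteration. On the event $\{\tau>l\}$, it agrees with the true run through iteration $l$. In the modified run, the variables $x_k$, $y_k$, $V_k$ and $\bar v_k$, and hence $\pi_k$ and $W_k$, depend only on earlier blocks and on the vectors $\tilde\zeta_i$ and $\xi_i$. We condition on all of this information, under $\Q$. The modified velocity is then a Markov chain,
\[
v_k = u_k + r_k, \qquad u_{k+1} = W_kP_{b_k}(v_k),
\]
with fixed matrices $W_k$ and independent vectors $b_k$ having fixed distributions $\pi_k$.

Fix $l \in \mathcal I$. If some $\pi_k$ with $j \le k \le l$ is not supported in $L^{-1}\B$, then the event $\{\tau>l\}$ cannot occur. Otherwise, we follow the distribution of the chain, weighting each push by $e^{\Theta_k}$ and each multiplication by $\det W_k$. Initially, $v_j$ has density at most $1/\mbox{vol}(T^{-1}\B)$. A weighted push multiplies a uniform bound on the density by at most $1+\nu$, by Lemma~\ref{heat-lemma}(a). A weighted multiplication by $W_k$ preserves such a bound, as does adding $r_{k+1}$. Since $\tau>l$ implies $\|u_{l+1}\| \le 4R$, we conclude
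\[
\E_\Q\Big[1_{\tau>l}\exp\sum_{k=j}^l(\Theta_k + \log\det W_k)\Big] \le (1+\nu)^T(4RT)^n \le e^{KnL}.
\]

Let $S$ be the sum of $\Theta_k + \log\det W_k$ over those $k \in \mathcal I$ with $k<\tau$. Summing the last bound over $l$ shows $\E_\Q e^S \le 1 + Te^{KnL}$. By Jensen's inequality under the original measure,
\[
\E S \le \log\E_\Q e^S + \E\log\frac{d\Prob}{d\Q} \le KnL + \frac{h^2}{2\sigma^2}\sum_{k \in \mathcal I}s_k .
\]
We now sum over the blocks. Since $h^2/\sigma^2 \le 2n^{-17/12}L^{-7}$, inequalities (\ref{determinant}), (\ref{budgets}) and (\ref{tracking}) give
\[
\E\sum_{k<\tau}\Theta_k \le K\,n^{2/3}L^7 \cdot nL + K\,n^{-17/12}L^{-7} \cdot n^{5/4}L^8 \cdot n^{11/6}L^7 .
\]
Each term is a constant multiple of $\beta$.
\finpf

\section{Complexity} \label{complexity}
We can now show that a phase usually reduces the smoothed function substantially, while at most doubling the length of the descent direction.

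\begin{prop} \label{phase}
With probability at least $1 - KL^{-2}$, the conditions (\ref{good}) hold for all $k<T$, and some $k<T$ satisfies $F_k(x_k) \le \theta/100$.
\end{prop}

\pf
We track the energy
\[
U_k = F_k(y_k + \sigma\zeta_k) + \frac h2\|v_k\|^2,
\]
which initially satisfies $\E U_0 \le 3L^{-4}$. Since $x_k - (y_k+\sigma\zeta_k) = hv_k - \mu x_k$, convexity and Lemma~\ref{basic}(b) give
\begin{equation} \label{move}
F_k(x_k) \le F_k(y_k+\sigma\zeta_k) + hw_k^Tv_k - \mu F_k(x_k) + \mu\tr A_k .
\end{equation}

Suppose $k<\tau$. Adding $\sigma\zeta_{k+1}$ amounts to multiplying the smoothing vector by $\sqrt{1+\sigma^2}$. By sublinearity, this raises the expected value of $F_{k+1}$ by at most $\sigma^2\omega(D_{k+1})/2 \le L^{-4}/T$. Lemma~\ref{values} therefore implies
\[
\E_kF_{k+1}(y_{k+1}+\sigma\zeta_{k+1}) \le F_k(x_k) - \e\|w_k\|^2 + 4L^4\e^2q_k + 2L^{-4}/T .
\]
Lemmas \ref{unbiased}, \ref{average}(b) and \ref{heat-lemma}(b) show
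\[
\tfrac12\E_k\|v_{k+1}\|^2 \le \tfrac12\|v_k\|^2 - w_k^Tv_k + \E_k\Theta_k + 3\|w_k\|\sqrt{q_k} + KL^2\e^2R^2q_k + T^{-2}.
\]
We multiply this inequality by $h$ and add the previous two. The terms $w_k^Tv_k$ cancel. Using $hL^2R^2 = 1$ and $3h\|w_k\|\sqrt{q_k} \le \e\|w_k\|^2 + 3h^2q_k/\e$, we arrive at
\[
\E_kU_{k+1} + \mu F_k(x_k) \le U_k + \mu\tr A_k + h\E_k\Theta_k + K\Big(L^4\e^2 + \frac{h^2}{\e}\Big)q_k + \frac{K}{L^4T}.
\]
The coefficient of $q_k$ is at most $Kn^{-11/6}L^{-12}$, and $\mu \le n^{-23/12}L^{-13}$. Summing over $k<\tau$, and applying (\ref{budgets}) and Proposition~\ref{heat-bound}, we deduce
\begin{equation} \label{energy}
\E U_\tau + \mu\,\E\sum_{k<\tau}F_k(x_k) \le KL^{-4}.
\end{equation}

We next bound the four quantities in (\ref{good}) at the time $\tau$. Lemma~\ref{values} and (\ref{budgets}) give $\E\,\omega(D_\tau) \le KL^{-4}$. Inequality (\ref{energy}) gives $\E\|v_\tau\|^2 \le K\beta$. Since $\omega(D_\tau) \le 2L^{-2}$, inequality (\ref{move}) then gives
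\[
\E F_\tau(x_\tau) \le \E U_\tau + h\E\|v_\tau\| + \mu \le KL^{-4}.
\]
It remains to consider $d_\tau$. The updates preserve the pairing of the velocity with this vector, and $b_k^Td_k \le 0$, so Lemma~\ref{push} shows
\[
v_{k+1}^Td_{k+1} = P_{b_k}(v_k)^Td_k + r_{k+1}^Td_{k+1} \ge v_k^Td_k + \tfrac14|b_k^Td_k| + r_{k+1}^Td_{k+1}.
\]
Each vector $r_k$ has mean zero and $\|d_\tau\| \le 4$, so
\[
\E\sum_{k<\tau}|w_k^Td_k| \le 4\,\E[v_\tau^Td_\tau] + \nu \le K\sqrt\beta .
\]
By Lemma~\ref{average}(c), we conclude $\E\big|\,\|d_\tau\|^2-1\big| \le K\alpha\sqrt\beta = KL^{-2}$.

Markov's inequality, applied to each of the four bounds, gives $\Prob(\tau<T) \le KL^{-2}$. If $\tau = T$ and every value $F_k(x_k)$ exceeds $\theta/100$, then $\mu\sum_{k<\tau}F_k(x_k) \ge L^{-2}/1600$. By (\ref{energy}), that event also has probability at most $KL^{-2}$.
\finpf

Our main result follows by counting phases. As usual, drawing a uniform or Gaussian number counts as one operation.

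\begin{thm} \label{main-theorem}
Suppose that the nonempty compact convex set $C \subset \Rn$ lies in the unit ball, at distance at least $\rho$ from zero. With probability at least $3/4$, Algorithm~\ref{main}, run in exact arithmetic, returns a vector $m$ with $f(m)<0$ within
\[
O\big(n^{23/12}L^{17}\log(3n/\rho)\big)
\]
calls to the linear optimization oracle, where $L = O(1+\log n + \log\log(3/\rho))$. It stores one $n$-by-$n$ matrix and a fixed number of vectors, and uses $O(n^2)$ operations per call.
\end{thm}

\pf
We call $\mbox{test}(x,t)$ {\em misleading} if it passes although $\Prob(\gamma(x+\xi) \le t)<0.9$, or fails although this probability is at least $0.99$. By Hoeffding's inequality, each test is misleading with conditional probability at most $\nu$.

Until a test misleads, every phase starts with $f(m)<1$ and $\omega(D) \le L^{-4}$. This holds initially because $\E\|\xi\| \le \sqrt n$, and after recentering it follows from Lemma~\ref{recenter}. In a phase that does not recenter, every update is preceded by a successful $\mbox{test}(0,1/4)$. The width is thus at most $1/2$ before the update, by Lemma~\ref{basic}(c), and at most $1$ afterwards, by Lemma~\ref{crude}. The final scaling restores the bound $L^{-4}$.

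We measure progress by $X = \log\|V^{-T}d\|$, which initially equals $\log(L^4\sqrt n)$. At the start of each of these phases we have $0 \le f(m)<1$. For $g = g(m)$, the point $a = Vg/(1-g^Tm)$ therefore lies in $\B$ and satisfies $a^TV^{-T}d \le -\rho$. Hence $X \ge \log\rho$.

By Lemma~\ref{crude}, such a phase increases $X$ by at most $\log((1+T)L^4) \le KL$. If the event in Proposition~\ref{phase} occurs and no test misleads, then by Markov's inequality every $\mbox{test}(0,1/4)$ passes, and so does some $\mbox{test}(x_k,\theta)$. The phase then recenters at an iteration where $\|d_k\| \le 2$, so $X$ decreases by at least $\log 2$. The change in $X$ is thus bounded above by a variable that equals $-\log 2$ with conditional probability at least $1-KL^{-2}$, and equals $KL$ otherwise. For large $L_0$, its conditional mean is at most $-1/2$.

Let $N$ be the number of phases begun before termination or the first misleading test. The partial sums of our bounding variables over these phases are at least $\log\rho - \log(L^4\sqrt n) - \log 2$. Optional stopping gives
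\[
\E N \le 2\log(2L^4\sqrt n/\rho) = O(\log(3n/\rho)).
\]
In particular $\E N \le Ke^L$, so the probability that any test misleads is at most $2T\nu\,\E N \le 1/8$. By Markov's inequality, with probability at least $3/4$ the algorithm terminates within $8\,\E N$ phases. Each phase makes $O(TL^2)$ oracle calls. The only matrix operations are scalings, matrix-vector products and rank-one updates.
\finpf

Finally, we homogenize a general convex function.

\begin{cor}
Suppose that $\varphi \colon \Rn \to \R$ is convex and $1$-Lipschitz, with an oracle returning its value and a subgradient. Given $\delta \in (0,1)$, repeated use of Algorithm~\ref{main} finds, with probability at least $3/4$, a point $x \in \B$ with $\varphi(x) \le \min_\B\varphi + 2\delta$, using
\[
O\big(n^{23/12}L^{18}\log^2(3n/\delta)\big)
\]
oracle calls, where $L = O(1+\log n + \log\log(3/\delta))$. If the value $\min_\B\varphi$ is known, then $O(n^{23/12}L^{17}\log(3n/\delta))$ calls suffice.
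\end{cor}

\pf
We can assume $\varphi(0) = 0$. Given a level $c \in [-1,1]$, define a function on $\Rn \times \R$ by
\[
f_c(y,t) = r\big(\varphi(y/r) - c\big) + 4(r-t), \qquad\mbox{where } r = \max\{t,\|y\|\},
\]
the first term being zero if $r = 0$. For any $x \in \B$ and $g \in \partial\varphi(x)$, the number $\lambda = \varphi(x) - c - g^Tx + 4$ lies in $[1,7]$, and the subgradient inequality gives
\[
f_c(y,t) \ge g^Ty + \lambda\max\{t,\|y\|\} - 4t,
\]
with equality when $y = rx$. Thus $f_c$ is a maximum of sublinear $12$-Lipschitz functions, and one call to the oracle for $\varphi$ provides a subgradient of $f_c$.

If $f_c(y,t)<0$, then the point $y/r \in \B$ satisfies $\varphi(y/r)<c$. Conversely, if some $x \in \B$ has $\varphi(x) \le c-\delta$, then $f_c(x,1) \le -\delta$, so Theorem~\ref{main-theorem} applies to $f_c/12$ with $\rho = \delta/17$. When the minimum value is known, we use the single level $c = \min_\B\varphi + \delta$.

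Otherwise we bisect the interval of levels $[-1,0]$ until its length is at most $\delta$. At each level we make $L$ independent runs, abandoning any run that breaks down or exceeds the bound of the theorem. A success gives a point with value below $c$. If all runs fail, we infer $\min_\B\varphi > c-\delta$, an inference that is wrong with probability at most $4^{-L}$. A union bound over the $\lceil\log_2(1/\delta)\rceil$ levels completes the proof.
\finpf

\section{Conclusion}
Discarding old subgradients does not force the ellipsoid method's quadratic dependence on dimension. Damped BFGS and Shor updates, driven by random subgradients, reduce the smoothed support function of an arbitrary compact convex set. A single velocity vector keeps them from distorting the descent directions, and recentering turns the reduction into a smaller width. This gives one precise sense in which such updates improve the geometry on average, as Guo and Lewis suspected.

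The exponent $23/12$ comes from balancing our estimates, and we have no reason to think it optimal. We do not know whether rescaling without a bundle can achieve a nearly linear dependence on dimension.

\end{document}
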